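\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{array,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\first}{\mathrm{first}}
\newcommand{\last}{\mathrm{last}}
\newcommand{\cmp}{\mathrm{cmp}}
\newcommand{\probe}{\mathrm{probe}}
\newcommand{\pput}{\mathrm{put}}
\newcommand{\nor}{\mathrm{nor}}
\newcommand{\pad}{{\bullet}}

\title{On the complexity of cache analysis\\ for programs without branches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monniaux and Touzeau showed that exact cache analysis is NP-complete for the LRU replacement policy and PSPACE-complete for FIFO, PLRU and NMRU. Their reductions use programs that branch freely. This leaves open how much of the difficulty comes from the policy itself, and whether approximate analysis escapes it.

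We study both questions on single-path programs, made of accesses to fixed addresses, nonrecursive calls and loops with constant bounds. The cache is one set with $N$ ways, and $N$ is part of the input. For NMRU, as for LRU and Belady's optimal policy, we compute the exact number of misses in polynomial time, although the execution may be exponentially long. In contrast, a fixed access sequence can make a FIFO or PLRU cache evaluate any Boolean circuit, and predicting a hit after one branch-free loop is PSPACE-complete. The number of FIFO misses can be bounded within a factor $N$ in polynomial time, but a factor $N-\varepsilon$ is PSPACE-hard. For PLRU, even a factor $2^N$ is PSPACE-hard.
\end{abstract}

\section{Introduction}
To bound the execution time of a program, one must bound the number of its cache misses. Precise analyses exist when the cache evicts the least recently used block (LRU). For FIFO and for the pseudo-LRU policies PLRU and NMRU, a standard approach is to analyze an LRU cache and to convert the result by means of a competitive ratio \cite{RG08,KR25}, at a loss that grows with the associativity.

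Monniaux and Touzeau \cite{MT19} asked whether these three policies are hard by nature. They proved that deciding whether some path of a control-flow graph leads to a hit, or to a miss, is NP-complete for LRU and PSPACE-complete for the other three. With procedure calls, the latter problems become EXPTIME-complete \cite{M22}.

These results leave three issues, all raised by their authors. First, every path is assumed feasible. In the reductions, the program guesses a computation and the cache only checks it. Second, the results concern exact analysis, whereas tools compute safe approximations. Third, they do not tell whether the policies differ in how the cost of analysis grows with the associativity.

We address these issues by removing all choice from the program, so that any remaining difficulty is due to the cache. Such programs are also of interest in themselves: single-path code is advocated for real-time systems because it is predictable \cite{PB02}.

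\begin{definition}[Single-path program]
A \emph{single-path program} is a list of procedures. Each procedure is empty, or accesses one memory block ($X\to a$), or calls two earlier procedures in sequence ($X\to YZ$). The \emph{trace} of a procedure is the sequence of blocks that it accesses. The trace of the program is that of its last procedure.
\end{definition}

These are the straight-line programs of string compression \cite{Loh12}, and we shall also use them over alphabets other than blocks. A loop $w^T$, with $T$ in binary, abbreviates $O(|w|+\log T)$ procedures.

\begin{definition}[Hit and count problems]
For a given replacement policy, the \emph{hit problem} is:
\begin{center}
\begin{tabular}{>{\itshape}lp{9.5cm}}
Inputs & a single-path program\\
& the associativity $N\ge2$, in unary\\
& a block $a$\\
Output & is $a$ cached after running the program from an empty cache?
\end{tabular}
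\end{center}
The \emph{count problem} asks for the number $M$ of misses in this run. A \emph{$\rho$-approximation} is a number $U$ with $M\le U\le\rho M$. The \emph{simulation problem} is the hit problem when the trace is written out in full.
\end{definition}

We write $n$ for the size of the input. The hit problem reduces to the count problem: append an access to $a$ and compare the two counts. We prove the following.
\begin{itemize}
\item For NMRU, LRU and Belady's policy, the count problem is solvable in polynomial time (Theorems \ref{th:rank}, \ref{th:belady} and \ref{th:nmru}).
\item For FIFO and PLRU, the hit problem is PSPACE-complete, even for programs $uw^T$ where $u$ and $w$ are explicit access sequences (Theorems \ref{th:fifo} and~\ref{th:plru}).
\item For FIFO, an $N$-approximation is computable in polynomial time, and an $(N-\varepsilon)$-approximation is PSPACE-hard. For PLRU, a $2^{N^c}$-approximation is PSPACE-hard for every constant $c$ (Theorems \ref{th:fifoupper}, \ref{th:fifoapprox} and \ref{th:plruapprox}).
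\item For FIFO, the count problem is solvable in time $N^{O(N)}n^{O(1)}$. For PLRU, the exponent of $n$ must grow linearly with $N$ under the exponential time hypothesis (Theorems \ref{th:fifoupper} and \ref{th:plrueth}).
\item Simulation is in logarithmic space for LRU, complete for the class CC of comparator circuits for NMRU, and P-complete for FIFO and PLRU (Remark \ref{rem:logspace}, Theorems \ref{th:cc}, \ref{th:fifo} and \ref{th:plru}).
\end{itemize}
In summary:
\begin{center}
\begin{tabular}{llll}
& simulation & hit problem & best polynomial-time ratio\\
& & & (if $\mathrm P\ne\mathrm{PSPACE}$)\\\hline
LRU & in L & in P & $1$\\
NMRU & CC-complete & in P & $1$\\
FIFO & P-complete & PSPACE-complete & $N$\\
PLRU & P-complete & PSPACE-complete & none of the form $2^{N^c}$
\end{tabular}
\end{center}

The three policies that have the same complexity in \cite{MT19,M22} are thus pairwise different here. The main dividing line is the ability to copy a bit. Under a fixed trace, an NMRU cache only compares and exchanges values, and a long sequence of such steps collapses to a short one. FIFO and PLRU caches can duplicate information, and can therefore compute.

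Our lower bounds carry over to any class of programs containing ours. This includes affine loop nests, for which there are analytical models of LRU \cite{GGBH19} and accelerated simulators of other policies \cite{MR22}. The lower bounds also show that parallel simulation in polylogarithmic time, known for LRU \cite{NGL91}, does not extend to FIFO or PLRU of arbitrary associativity unless $\mathrm{NC}=\mathrm P$.

\medskip
As in \cite{MT19}, we consider one cache level and one cache set.\footnote{When the sets of a cache operate independently, our algorithms apply to each set after deleting the accesses to the others.} Each access names a fixed block, so our algorithms do not cover addresses that depend on loop counters.

\section{Fixed associativity}
We begin with the bounds that hold regardless of the policy.

\begin{proposition}\label{prop:generic}
For LRU, NMRU, FIFO and PLRU, the count problem is solvable in time $n^{O(N)}$. It is also solvable in polynomial space.
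\end{proposition}
\begin{proof}
A state consists of $N$ possibly empty lines and at most $N$ bits, so there are $n^{O(N)}$ states. Tabulate bottom-up, for each procedure and each entry state, the exit state and the number of misses. For the space bound, execute the program with a call stack. In both cases the counts have $O(n)$ bits.
\end{proof}

Every problem is thus polynomial for fixed $N$, and the question of \cite[\S2]{MT19} is whether the degree must depend on $N$. Our lower bounds on this growth assume the exponential time hypothesis (ETH) \cite{IPZ01}, through two of its consequences. There is no $2^{o(k)}$ algorithm for 3-SAT on $k$ variables. There is also no algorithm that decides whether a graph with $q$ vertices has a $k$-clique in time $f(k)q^{o(k)}$, for any computable $f$ \cite{CHKX06}.

Our algorithms replace the table above by smaller summaries of procedures. We write $\first(X)$ for the list of the distinct blocks of the trace of $X$, in order of first access. We write $\last(X)$ for the same blocks, most recently accessed first. Both lists are computed bottom-up in polynomial time.

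\section{Comparator networks}
Our polynomial-time algorithms for the count problem all reduce to the following model.

\begin{definition}
A \emph{network} acts on a counter and on $m$ wires carrying integers $x_1,\dots,x_m$. It is a sequence of operations of three kinds:
\begin{description}
\item[Permutation] of the wires.
\item[Comparator] $\cmp(u,v)$, with $u\ne v$: set $(x_u,x_v):=(\max(x_u,x_v),\min(x_u,x_v))$.
\item[Probe] $\probe(u,v,c)$: add the weight $c\in\mathbb N$ to the counter if $x_u<x_v$.
\end{description}
Two networks are \emph{equivalent} if they have the same effect on the wires and on the counter, for all inputs.
\end{definition}

G\'al and Robere \cite{GR20} proved that a comparator circuit on $m$ wires needs at most $\binom m2$ gates, and used this to obtain circuit lower bounds. The next lemma is a version of their bound that is effective and accounts for probes.

\begin{lemma}\label{lem:normal}
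A network can be transformed in polynomial time into an equivalent one with $O(m^4)$ operations and the same total weight.
\end{lemma}
\begin{proof}
Scan the network, maintaining a set $K$ of pairs $(u,v)$, $u\ne v$, such that $x_u\ge x_v$ holds at the current point for all inputs. Initially $K$ is empty. Distinct input values remain distinct, so $K$ never contains both $(u,v)$ and $(v,u)$. Hence $|K|\le\binom m2$.

A permutation renames the pairs, and a probe leaves them unchanged. Consider $\cmp(u,v)$. If $(u,v)\in K$, delete it. If $(v,u)\in K$, replace it by a transposition. Otherwise keep it, and update $K$ as follows for every third wire $t$:
\begin{itemize}
\item if exactly one of $(u,t)$ and $(v,t)$ is in $K$, replace it by $(u,t)$;
\item if exactly one of $(t,u)$ and $(t,v)$ is in $K$, replace it by $(t,v)$.
\end{itemize}
Then add $(u,v)$. All pairs of $K$ are valid after the comparator, and $|K|$ has grown by one. So at most $\binom m2$ comparators are kept.

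In each stretch without comparators, move the permutations to the end, renaming the probes accordingly, and compose them. Merge the probes on the same ordered pair by adding their weights. The stretch now has at most $m^2+1$ operations.
\end{proof}

\begin{theorem}\label{th:network}
Given a single-path program whose letters are operations on $m$ wires, and given initial values, the final values of the wires and of the counter are computable in polynomial time.
\end{theorem}
\begin{proof}
Compute bottom-up a network of $O(m^4)$ operations equivalent to each procedure. For $X\to YZ$, apply Lemma~\ref{lem:normal} to the concatenation of the networks of $Y$ and $Z$. Traces have at most exponential length, so weights have polynomially many bits. Finally, run the network of the last procedure.
\end{proof}

\section{LRU}
LRU alone is easy to handle directly. We treat it as a member of a wider family, which is a first application of Theorem~\ref{th:network}.

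\subsection{Fundamental properties}
The \emph{recency list} contains the $m$ blocks of the program, initially in some fixed order. Each access moves its block to the front. The \emph{rank} of a block is its position in this list. The rank of an access is that of its block just before the move.

\begin{lemma}\label{lem:ranks}
From a single-path program, one can compute in polynomial time a single-path program for the sequence of the ranks of its accesses.
\end{lemma}
\begin{proof}
Write the trace of $X$ as $b_1t_1\cdots b_kt_k$, where the $b_i$ are the first accesses to the blocks of $\first(X)$. The ranks of the accesses in $t_i$ do not depend on the recency list at the entry of $X$. We build a procedure $[X,i]$ that generates them. It is empty if $X\to a$.

Let $X\to YZ$. Suppose that $b$ occurs in both $Y$ and $Z$. The rank of the first access to $b$ in $Z$ is one plus the number of blocks that precede $b$ in $\last(Y)$ or in $\first(Z)$. Each $[X,i]$ is a concatenation of such ranks and of procedures $[Y,j]$ and $[Z,j]$, with $O(m)$ items in total over all $i$.

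For the last procedure, the ranks of the $b_i$ are obtained in the same way, with the initial list in place of $\last(Y)$.
\end{proof}

\subsection{Counting misses}
A \emph{rank policy} is given by an ordering $k_1,\dots,k_m$ of the ranks. On a miss in a full cache, it evicts the cached block whose rank comes first in this ordering. LRU is the ordering $m,\dots,1$. Evicting the most recently used block is the ordering $1,\dots,m$. These are priority policies in the sense of Mattson et al.\ \cite{MGST70}, whose stack update is likewise a chain of comparisons.

\begin{theorem}\label{th:rank}
The count problem is solvable in polynomial time for LRU, and for any rank policy given in the input.
\end{theorem}
\begin{proof}
Wire $j\le m$ carries $1$ if the block of rank $j$ is cached, and $0$ otherwise. Wires $f_1,\dots,f_N$, initially $1$, stand for free lines. A last wire $o$ always carries $1$. Translate an access of rank $j$ into
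\[
\probe(j,o,1)\ \cmp(j,f_1)\cdots\cmp(j,f_N)\ \cmp(j,k_1)\cdots\cmp(j,k_m),
\]
omitting $\cmp(j,j)$, followed by the permutation that moves wire $j$ to the front.

On a hit, the probe and the comparators do nothing. On a miss, the probe counts one, and wire $j$ exchanges its $0$ with the first $1$ that it meets. This is a free line if there is one, and the victim otherwise. Apply Lemma~\ref{lem:ranks} and Theorem~\ref{th:network}.
\end{proof}

\begin{remark}\label{rem:logspace}
LRU simulation needs only logarithmic space: it suffices to count the distinct blocks that follow the last access to $a$, if there is one.
\end{remark}

\subsection{Extension to Belady's policy}
Belady's policy evicts the block whose next access is the farthest away. It minimizes the number of misses \cite{Bel66,MGST70}.

\begin{theorem}\label{th:belady}
The count problem for Belady's policy is solvable in polynomial time.
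\end{theorem}
\begin{proof}
Let $\lambda_t$ be the recency list obtained by running the trace backwards, from its end down to access $t$ included. It sorts the blocks by next use. Access $t$ is to the head of $\lambda_t$, and $\lambda_{t+1}$ is obtained by moving this head to some position $j_t$.

The sequence $(j_t)$ is the reverse of the rank sequence of the reversed trace. A program is reversed by exchanging the two calls of each procedure, so Lemma~\ref{lem:ranks} yields a program for $(j_t)$. Index the wires by positions in $\lambda_t$. Use the previous translation with $j=1$ and the ordering $m,\dots,1$, and then move wire $1$ to position $j_t$.
\end{proof}

\section{NMRU}
\subsection{NMRU caches}
An NMRU cache has lines $1,\dots,N$ from left to right, each \emph{marked} or \emph{unmarked}. A hit marks the line of its block. A miss overwrites the leftmost unmarked line and marks it. When the last unmarked line becomes marked, all the other lines are unmarked.\footnote{In particular, a hit on a marked line changes nothing. This is the usual convention \cite{RGBW07}, where the policy is called MRU, and it is how we read \cite{MT19}.} The empty cache behaves as $N$ unmarked lines holding dummy blocks that are never accessed.

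No access sequence makes an NMRU cache forget its initial state \cite{RGBW07}. However, starting from the empty cache, the set of marked blocks is easy to follow.

\begin{definition}[Phases]
Let $K\ge2$. Scan a trace with a list $\mu$, initially empty. On an access to $a\notin\mu$, append $a$ to $\mu$. If $\mu$ then has length $K$, emit it and restart with $\mu=a$. The emitted words are the \emph{$K$-phases} of the trace, and the final list is its \emph{remainder}.
\end{definition}

For $K=N$, the list $\mu$ consists of the marked blocks.

\begin{lemma}\label{lem:phases}
From a single-path program, one can compute in polynomial time its remainder and a single-path program, with phases as letters, for its sequence of $K$-phases.
\end{lemma}
\begin{proof}
For $b\in\first(X)$, consider the scan of the part of the trace of $X$ that follows the first access to $b$, starting from $\mu=b$. We compute bottom-up a procedure $\langle X,b\rangle$ that generates its phases, and its final list $\mu(X,b)$.

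These data determine the scan of all of $X$ from any list. Indeed, until the first emission, only the first accesses to blocks have an effect, so it suffices to scan $\first(X)$. If nothing is emitted, this gives the final list. Otherwise it gives the first phase $\varphi$, emitted at the first access to some $b$. The output is then $\varphi\langle X,b\rangle$ and the final list is $\mu(X,b)$.

For $X\to b$, the procedure $\langle X,b\rangle$ is empty and $\mu(X,b)=b$. Let $X\to YZ$. If $b\notin\first(Y)$, copy the data of $(Z,b)$. Otherwise, follow $\langle Y,b\rangle$ by the scan of $Z$ from $\mu(Y,b)$. Finally, scan the last procedure from the empty list.
\end{proof}

\subsection{Counting misses}
It remains to follow the positions of the blocks. We use one wire per block, dummies included. It carries the line of the block, or $0$ if the block is not cached. The key observation is that a phase, \emph{read backwards}, is a network.

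\begin{definition}
Let $\varphi=b_1\cdots b_N$ be a word of distinct non-dummy blocks. Call \emph{pool} the wires outside $\varphi$, and fix a wire $p$ of the pool. The network $C_\varphi$ executes, for $i=N$ down to $1$:
\begin{enumerate}
\item $\cmp(p,q)$ for every other wire $q$ of the pool;
\item $\probe(b_i,p,1)$, and then $\cmp(b_i,p)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:phase}
Run $\varphi$ on a cache with no marked line. Then $C_\varphi$ maps the old positions of the blocks to the new ones, and the probe of $b_i$ counts one if and only if $b_i$ misses.
\end{lemma}
\begin{proof}
Let $\ell(b)$ and $\ell'(b)$ be the positions of $b$ before and after $\varphi$. Each access marks a new line, and no line loses its mark before the end. So $b_i$ stays in the line that it marks, and an unmarked line still holds its original block.

Let $P_i$ be the multiset of the values $\ell(b)$ of the blocks $b$ that are not cached after $i$ accesses. Its nonzero elements are lines that have been overwritten. Each of them was the leftmost unmarked line when this happened. Hence every line still unmarked after $i$ accesses is greater than $\max P_i$.

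If $b_i$ hits, then $P_i=P_{i-1}$ and $\ell'(b_i)=\ell(b_i)>\max P_i$.

If $b_i$ misses, it evicts the original block of line $\ell'(b_i)$. So $P_i$ is obtained from $P_{i-1}$ by replacing $\ell(b_i)$ with $\ell'(b_i)$. Since $\ell'(b_i)>\max P_{i-1}$, we get $\ell'(b_i)=\max P_i>\ell(b_i)$.

Now suppose that the pool carries $P_i$ and that wire $b_i$ carries $\ell(b_i)$. The first step brings $\max P_i$ to $p$. By the two cases above, the probe counts one exactly on a miss, and the comparator leaves $\ell'(b_i)$ on wire $b_i$ and $P_{i-1}$ in the pool. The pool initially carries $P_N$, because the blocks cached at the end are those of $\varphi$. It finally carries $P_0$, which consists of zeros.
\end{proof}

\begin{example}
Let $a,b,c$ be in lines $1,2,3$, and let $\varphi=dba$. The only nonzero value in the pool is $3$, the line of $c$. Wire $a$ exchanges its $1$ for this $3$. Wire $b$ keeps its $2$. Wire $d$ exchanges its $0$ for the $1$. Indeed $d$ and $a$ miss, and the final contents are $d,b,a$.
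\end{example}

\begin{theorem}\label{th:nmru}
The count problem for NMRU is solvable in polynomial time.
\end{theorem}
\begin{proof}
Accesses to marked blocks have no effect. At the end of an $N$-phase, only its last block is marked. The same state is obtained by unmarking all lines and hitting this block, which is the first block of the next phase or of the remainder. We may therefore run each phase, and then the remainder, from a cache with no marked line.

Apply Lemma~\ref{lem:phases} and replace each letter $\varphi$ by $C_\varphi$. By Lemma~\ref{lem:phase}, Theorem~\ref{th:network} gives the number of misses and the positions of the blocks at the end of the last phase. The remainder has fewer than $N$ accesses and is simulated directly.
\end{proof}

\subsection{Simulation}
Comparators describe NMRU exactly. The class CC consists of the problems that reduce in logarithmic space to computing one output of a sequence of comparators on given Boolean inputs \cite{MS92}. It lies between NL and P.

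\begin{theorem}\label{th:cc}
The simulation problem for NMRU is CC-complete.
\end{theorem}
\begin{proof}
For membership, note that the phases of an explicit trace are computable in logarithmic space. If $a$ is in the remainder, it is cached. Otherwise append $a$ and enough new blocks to complete a phase, and concatenate the networks $C_\varphi$. By Lemma~\ref{lem:phase}, $a$ hits if and only if $x_a\ge x_p$ at its last probe. This means that, for all $1\le k\le N$, we have $x_a\ge k$ or $x_p<k$.

The predicate ``$\ge k$'' is computed by applying it to the inputs and running the same comparators. The predicate ``$<k$'' is computed likewise, with maxima and minima exchanged. Take $2N$ disjoint copies of the circuit and combine their outputs. Each output is used once, so comparators suffice for the disjunctions and the conjunction.

For hardness, take a circuit on $m$ wires and let $N=m+3$. Load one block for each wire with input $0$, then a separator $s$, then one block for each wire with input $1$, then two blocks $g,g'$. We maintain the following invariant. Each wire has a block in the first $m+1$ lines, to the right of $s$ if and only if the wire carries $1$. The only marked block is one of $g,g'$.

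For $\cmp(u,v)$, access $s$ and the blocks of all wires other than $u$ and $v$. Then access a new block, then the block of $u$, then the unmarked one of $g,g'$. The new block takes the smaller of the lines of $u$ and $v$, and becomes the block of $v$. The block of $u$ ends in the larger line. The last access clears the other marks, so the invariant holds again.

Finally, access the blocks of all wires except the output, and then a new block. The block of the output survives if and only if it is to the right of $s$.
\end{proof}

\section{Register programs}
The register machines of \cite{MT19} branch, and abort when a guard fails. Our lower bounds start from a model that does neither.

\begin{definition}
A \emph{register program} has $r\ge3$ Boolean registers $x_1,\dots,x_r$, initially $0$. It has the form $Q_0Q^T$, where $T$ is in binary and $Q_0,Q$ are lists of instructions of the form:
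\begin{description}
\item[Constant] $x_k:=b$, where $b\in\{0,1\}$;
\item[Gate] $x_k:=\nor(x_i,x_j)$, where $i,j,k$ are distinct.
\end{description}
It \emph{accepts} if $x_1=1$ at the end.
\end{definition}

With a constant number of auxiliary registers, these instructions can assign to any register any Boolean function of a constant number of registers. By adding useless instructions, we may assume that $Q$ has at least two.

\begin{lemma}\label{lem:reg}
Acceptance is PSPACE-hard. For $T=0$, it is P-hard under logarithmic-space reductions. Under ETH, it is not decidable in time $2^{o(r)}n^{O(1)}$.
\end{lemma}
\begin{proof}
The case $T=0$ is the circuit value problem \cite{Lad75}.

Consider a deterministic polynomial-space Turing machine whose configurations have $s$ bits and whose halting configurations are fixed points. Let $Q_0$ write the initial configuration. Let $Q$ evaluate a circuit for one step, copy the result back, and set $x_1$ if it is accepting. Take $T=2^s$.

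For a 3-CNF formula on $k$ variables, let $Q$ evaluate the formula on $k$ registers, set $x_1$ if it holds, and increment these registers as a binary counter. Take $T=2^k$. This uses $k+O(1)$ registers.
\end{proof}

\section{FIFO}
\subsection{Fundamental properties}
We write a FIFO state as a word of $N$ distinct blocks, oldest first. The empty cache is a word of dummy blocks. A hit changes nothing. A miss deletes the first letter and appends the accessed block. The \emph{age} of a cached block is the number of misses since it was loaded, and the block is evicted when its age reaches $N$.

The approximation below is the classical proof that FIFO is $N$-competitive \cite{ST85}, made effective by Lemma~\ref{lem:phases}.

\begin{theorem}\label{th:fifoupper}
For FIFO, an $N$-approximation of the number of misses is computable in polynomial time. The exact number is computable in time $(2N+1)^Nn^{O(1)}$.
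\end{theorem}
\begin{proof}
Assume that the trace is nonempty, and compute its number $p$ of $(N+1)$-phases. The first access of the trace misses. Each phase has $N+1$ distinct blocks, and so contains a miss after its first access. Thus $M\ge p+1$. Now cut the trace just before each access that completes a phase. Each of the $p+1$ pieces has at most $N$ distinct blocks. Any $N+1$ consecutive misses are on distinct blocks, so $M\le N(p+1)$. Output $N(p+1)$.

For the exact count, let $D(X)$ consist of the first $2N$ blocks of $\first(X)$, or of all of them if there are fewer. Accessing $2N$ distinct blocks causes at least $N$ misses. So a block that is cached at the entry of $X$, and is not in $D(X)$, is evicted before any access of $X$ to it. The misses of $X$ therefore depend only on the entry state with the blocks outside $D(X)$ replaced by a placeholder.

There are at most $(2N+1)^N$ such patterns. For each, tabulate the number $c$ of misses and the last $\min(c,N)$ blocks loaded. For $X\to YZ$, fill the placeholders with dummy blocks and consult the tables of $Y$ and $Z$.
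\end{proof}

\subsection{Reduction to the hit problem}
The symbol $\pad$ denotes an access to a \emph{padding} block, which occurs nowhere else in the text of the program. Thus $\pad^k$ involves $k$ different blocks. In a state, $\pad$ stands for some padding block.

\begin{lemma}\label{lem:pad}
Suppose that $u$ starts with $\pad^{2N}$ and that $w$ contains more than $N$ symbols $\pad$. Run $uw^T$ from any state. After the prefix $\pad^{2N}$, only blocks of this prefix are cached, and every later $\pad$ misses.
\end{lemma}
\begin{proof}
At least $N$ accesses of the prefix miss. A later padding block therefore misses at its first access. Between two accesses to it there are at least $N$ other padding accesses. These miss by induction, and evict it.
\end{proof}

Let $N=6r+8$, $H=N/2$ and $L=N-2r-1$. As in \cite{MT19}, register $l$ has two \emph{register blocks} $a_{l,0}$ and $a_{l,1}$, and the queue serves as a delay line.

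\begin{definition}
A state \emph{encodes} $(x_1,\dots,x_r)$ if its register blocks are exactly $a_{1,x_1},\dots,a_{r,x_r}$, and their ages lie between $H$ and $H+r+2$.
\end{definition}

A block whose age lies in this range survives $2r+1$ further misses, and is evicted by $H$ further misses.

The program cannot guess which block of a register is cached, so it accesses both. Suppose that exactly one of $a_{l,0},a_{l,1}$ is cached, and that it is not the oldest block. Then $a_{l,0}a_{l,1}$ causes exactly one miss, which loads the other one. We call this \emph{reading} register $l$. Once the old block has been evicted, the register is negated.

Fix an instruction that assigns to $x_k$. Let $R$ be the concatenation of the sequences $a_{l,0}a_{l,1}$ for $l\ne k$.

\begin{lemma}\label{lem:const}
From a state encoding $x$, the sequence $R\,\pad^H$ leads to a state whose register blocks are the $a_{l,1-x_l}$ for $l\ne k$, with ages between $H$ and $H+r-2$. The sequence $R\,\pad^H a_{k,b}\,R\,\pad^H$ leads to a state encoding the result of $x_k:=b$.
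\end{lemma}
\begin{proof}
The first $R$ loads the $r-1$ blocks $a_{l,1-x_l}$. Then $\pad^H$ evicts the old register blocks, including that of $x_k$. Next, $a_{k,b}R$ loads $a_{k,b}$ and the $a_{l,x_l}$ for $l\ne k$. The last $\pad^H$ evicts the negated blocks, and brings the new ones to ages between $H$ and $H+r-1$.
\end{proof}

For a gate, we interrupt the reading of the two operands halfway. At that point the number of misses depends on the data, and an access to the oldest block detects this. Completing the reads then evens out the number of misses.

\begin{lemma}\label{lem:gate}
For each instruction $x_k:=\nor(x_i,x_j)$, there is a sequence of $O(N)$ accesses that leads, for every $x$, from any state encoding $x$ to a state encoding the result.
\end{lemma}
\begin{proof}
Let $z=a_{k,0}$ and $g=a_{k,1}$. Let $R'$ be $R$ without registers $i$ and $j$. Let $A$ be the word of the $r-1$ blocks $a_{l,x_l}$ for $l\ne k$. Let $A'$ be the word of the $r-3$ blocks $a_{l,1-x_l}$ for $l\notin\{i,j,k\}$.

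The sequence starts with $R\,\pad^H$, as in Lemma~\ref{lem:const}. It continues as follows, where the word $G=G_1\cdots G_5$ and the block $c$ are determined below.
\[
\begin{array}{cll}
 & \text{accesses} & \text{resulting state}\\\hline
1 & z\,\pad^{r+1}R\,\pad^L & z\,\pad^{r+1}A\,\pad^L\\
2 & a_{i,0}\,a_{j,0}\,z\,\pad\,g\,a_{i,1}\,a_{j,1}\,z\,R' & A\,\pad^L\,G\,A'\\
3 & \pad^L & \pad^{r-1}G\,A'\,\pad^L\\
4 & R & G\,A'\,\pad^LA\\
5 & \pad^3\,g\,z & G_5\,A'\,\pad^LA\,\pad^3c
\end{array}
\]
In line 1, the negated blocks survive the first $2r+1$ misses, so $R$ loads $A$. The line makes $N$ misses in all.

In line 2, $z$ is initially the oldest block. If $x_i=x_j=0$, the first three accesses hit. The padding then evicts $z$, and the second access to $z$ reloads it. Otherwise one of the first two accesses misses and evicts $z$. The first access to $z$ then reloads it, and the second one hits. The word $G$ loaded before $R'$ is therefore:
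\[
\begin{array}{cc|ccccc}
x_i&x_j&G_1&G_2&G_3&G_4&G_5\\\hline
0&0&\pad&g&a_{i,1}&a_{j,1}&z\\
1&0&a_{i,0}&z&\pad&g&a_{j,1}\\
0&1&a_{j,0}&z&\pad&g&a_{i,1}\\
1&1&a_{i,0}&a_{j,0}&z&\pad&g
\end{array}
\]
Together with $R'$, this makes $r+2$ misses. They evict $z\,\pad^{r+1}$, and $A$ stays cached throughout.

Line 3 evicts $A$, since $L\ge r-1$. The word $GA'$ contains $a_{l,1-x_l}$ for all $l\ne k$, so line 4 reloads $A$.

In line 5, $\pad^3$ evicts $G_1G_2G_3$. If $x_i=x_j=0$, then $g$ misses and evicts $G_4$, and $z=G_5$ hits, so $c=g$. In the other cases $g$ hits and $z$ misses, so $c=z$. Thus $c=a_{k,\nor(x_i,x_j)}$.

The sequence ends with $\pad^H$. This evicts $G_5A'$, and leaves $c$ and the blocks of $A$ with ages between $H$ and $H+r+2$.
\end{proof}

\begin{definition}\label{def:fifo}
We translate $Q_0Q^T$ into $uw^T$ as follows.
\begin{itemize}
\item The prologue $u$ is $\pad^{2N}a_{1,0}\cdots a_{r,0}\,\pad^H$, followed by the sequences of Lemmas \ref{lem:const} and \ref{lem:gate} for the instructions of $Q_0$.
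\item The body $w$ consists of the sequences for the instructions of $Q$.
\end{itemize}
\end{definition}

\begin{theorem}\label{th:fifo}
For FIFO, the hit problem is PSPACE-complete, even for programs $uw^T$, and the simulation problem is P-complete. Under ETH, the hit problem is not solvable in time $2^{o(N)}n^{O(1)}$.
\end{theorem}
\begin{proof}
Each instruction contributes at least $N$ padding blocks, so Lemma~\ref{lem:pad} applies. After each instruction, the state encodes the registers. Hence $a_{1,1}$ is cached at the end if and only if the register program accepts. The translation uses logarithmic space, and $N=O(r)$. Apply Lemma~\ref{lem:reg} and Proposition~\ref{prop:generic}.
\end{proof}

\subsection{Hardness of approximation}
We now turn one bit into a factor $N$ in the number of misses. Reineke and Salinger \cite[Th.~8]{RS15} showed that a single extra access can lead to a queue in the reverse order, and that this can cost a factor $N$. We follow their induction, which adds one way at a time while keeping the spare blocks cached. We need a different starting point and a polynomial bound on the length, so we give a full proof.

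Let $C$ be a set of $K+1$ blocks. A $K$-way state over $C$ omits one block, its \emph{hole}. The hole followed by the state, read as a cycle, is its \emph{cyclic order}. We use two facts.

\begin{description}
\item[Rotation] An access to a block of $C$ either hits or moves the hole to its successor. It thus preserves the cyclic order. Making $K$ passes over $C\setminus\{h\}$ brings the hole to $h$, whatever the state over $C$.
\item[Pinning] Let $X$ be a set of $N-K$ blocks cached in an $N$-way state, with $K\ge1$. Follow each access outside $X$ by $|X|$ passes over $X$. After a miss, these passes reload the blocks of $X$ as they get evicted, until the oldest block outside $X$ is evicted. So $X$ is cached again after the passes, and the state with $X$ erased evolves as a $K$-way FIFO cache.
\end{description}

\begin{lemma}\label{lem:reverse}
Let $bWc$ be an $N$-way state, where $b$ and $c$ are blocks. One can compute in polynomial time a sequence $v$ and distinct blocks $c_0,\dots,c_N$ such that $v$ leads from $bWc$ to $c_1\cdots c_N$, and from $cWb$ to $c_N\cdots c_1$.
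\end{lemma}
\begin{proof}
Call two $K$-way states \emph{opposite} if they are over the same $K+1$ blocks and have reverse cyclic orders. For $K=2,\dots,N$, we bring the two caches to states that are opposite once a common pinned set $X$ of $N-K$ blocks is erased. For $K=2$, pin $W$. The states $bc$ and $cb$ are opposite, with any new block as their hole.

Let $K\ge3$. Release a block $x$ from the pinned set of step $K-1$, and consider the resulting $K$-way states. Up to renaming, their cyclic orders are
\[
(1\ 2\cdots K\ x)\qquad\text{and}\qquad(K\cdots j{+}1\ \ x\ \ j\cdots1)
\]
for some $0\le j<K$. If $j=0$, they are opposite. Otherwise we bring the first hole to $x$ and the second one to $K$, as follows.
\begin{itemize}
\item If $j\ge2$, rotate both holes to $j$. Accessing $j,j+1,\dots,K$ moves them to $x$ and $j-1$. Accessing $j-1,\dots,1$ then moves the second one to $K$.
\item If $j=1$, rotate both holes to $2$. Accessing $2$ and then $x$ moves them to $3$ and $1$. Accessing $3,\dots,K$ and then $1$ moves them to $x$ and $K$.
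\end{itemize}
The states are now $1\,2\cdots K$ and $(K{-}1)\cdots(j{+}1)\,x\,j\cdots1$. Access a new block $y$, and then $K,K-1,\dots,j+2$; the latter list is empty if $j=K-1$.

In the first cache, $y$ evicts $x$, and the remaining accesses preserve the cyclic order $(1\cdots K\ y)$. In the second cache, all $K-j$ accesses miss, and they evict $(K{-}1)\cdots(j{+}1)\,x$. The state becomes $j\cdots1\,y\,K\cdots(j{+}2)$, with hole $j+1$ and cyclic order $(K\cdots1\ y)$. The two states are opposite.

After step $N$, rotate both holes to the same block $c_0$. Each step uses $O(N^2)$ accesses, each followed by $O(N^2)$ pinning accesses, so $|v|=O(N^5)$.
\end{proof}

\begin{theorem}\label{th:fifoapprox}
For every fixed $0<\varepsilon\le1$, computing an $(N-\varepsilon)$-approximation of the number of FIFO misses is PSPACE-hard. This holds for single-path programs with two loops, not nested.
\end{theorem}
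\begin{proof}
Take the program of Definition~\ref{def:fifo}. Append $f\,a_{1,0}\,a_{1,1}\,W$, where $f$ and the $N-2$ blocks of $W$ are new. The state becomes $f\,a_{1,1-x_1}W$. Reading register $1$ again gives $a_{1,1-x_1}W\,a_{1,x_1}$.

Append the sequence of Lemma~\ref{lem:reverse}, with $b=a_{1,0}$ and $c=a_{1,1}$. The state is now $c_1\cdots c_N$ if the register program accepts, and $c_N\cdots c_1$ otherwise. Let $B$ be the length of the trace so far.

Finally append $(c_0c_1\cdots c_N)^{NT'}$, and let $E=(N+1)T'$. In the first case, all $NE$ accesses of this loop miss. In the second case, a miss on $c_i$ evicts $c_{i-1}$ (indices modulo $N+1$), which is accessed $N$ steps later. So exactly $E$ accesses miss.

Choose $T'$, with polynomially many bits, such that $\varepsilon E>NB$. An approximation is at least $NE$ in the first case. It is at most $(N-\varepsilon)(E+B)<NE$ in the second.
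\end{proof}

\subsection{Extensions}
By Lemma~\ref{lem:pad}, these reductions work from any initial state. They also apply to pseudo-RR caches, which coincide with FIFO when a single cache set is used \cite{MT19}.

\begin{remark}
They apply to some hierarchies of LRU caches too. Take two initially empty LRU levels with the same associativity, where the second level sees only the misses of the first. Suppose that a block evicted from the second level is invalidated in the first, and that its line receives the new block. The two levels then always hold the same blocks. The second level never sees a hit, so the hierarchy behaves as a FIFO cache.
\end{remark}

\section{PLRU}
\subsection{PLRU caches}
Here $N$ is a power of two, and the lines are the leaves of a complete binary tree. Each internal node points to one of its children. A miss fills the leftmost empty line if there is one. Otherwise it overwrites the line reached by following the pointers from the root. After every access, all ancestors of the accessed line are made to point away from it.

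We keep fixed blocks $e_0,\dots,e_{N/2-1}$ in the right leaves of the bottom nodes. The sibling of $e_j$ is called \emph{slot} $j$. Monniaux and Touzeau \cite{MT19} observed that a sequence $\pi_j$ of $\log_2N$ hits directs the pointers to slot $j$: for each ancestor of the slot, from the bottom up, access some $e_l$ in its other subtree.

Let $\pput(j,a)$ be the sequence $\pi_j\,a$. If $a$ is cached anywhere, this leaves the contents of the lines unchanged. Otherwise it writes $a$ into slot $j$, with one miss.

\subsection{Reduction to the hit problem}
We allow registers over any domain $\{0,\dots,q-1\}$. Let $N$ be the least power of two with $N\ge2r+2$.

\begin{definition}
A full state \emph{encodes} $(x_1,\dots,x_r)$ if the $e_j$ are in place, slot $0$ holds a block $d$, slot $i$ holds $a_{i,x_i}$ for $1\le i\le r$, and the other slots hold blocks that are not used elsewhere.
\end{definition}

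\begin{lemma}\label{lem:plru}
On such states, $\pput(j,a_{j,c})$ executes $x_j:=c$. For $i\ne j$, the sequence
\[
\pput(0,a_{j,c})\ \pput(0,a_{i,b})\ \pput(j,a_{j,c})\ \pput(0,d)
\]
executes ``if $x_i\ne b$ then $x_j:=c$''.
\end{lemma}
\begin{proof}
The first claim is immediate. For the second, if $x_j=c$ already holds, only slot $0$ can change. Otherwise the first step writes $a_{j,c}$ into slot $0$. The second step evicts it if and only if $x_i\ne b$. The third step writes it into slot $j$ if and only if it was evicted. In all cases the last step restores slot $0$.
\end{proof}

\begin{theorem}\label{th:plru}
For PLRU, the hit problem is PSPACE-complete, even for programs $uw^T$, and the simulation problem is P-complete.
\end{theorem}
\begin{proof}
A prologue fills the leaves from left to right so as to encode $(0,\dots,0)$. The gate $x_k:=\nor(x_i,x_j)$ is executed as: $x_k:=1$; if $x_i\ne0$ then $x_k:=0$; if $x_j\ne0$ then $x_k:=0$. The register program accepts if and only if $a_{1,1}$ is cached at the end. Apply Lemma~\ref{lem:reg} and Proposition~\ref{prop:generic}.
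\end{proof}

\begin{remark}
The loop bound is not essential. In the proof of Lemma~\ref{lem:reg}, $x_1$ is set after some iteration if and only if the Turing machine accepts. Form a control-flow graph from a path labeled $u$ and a cycle labeled $w$, with the final node at their junction. The exist-hit problem of \cite{MT19} for $a_{1,1}$, and the exist-miss problem for $a_{1,0}$, then express acceptance. So for FIFO and PLRU, both problems are PSPACE-complete on graphs where every node has exactly one outgoing edge.
\end{remark}

\subsection{Approximation and growth with associativity}
Neither part of Theorem~\ref{th:fifoupper} carries over to PLRU. For the first part, we use a domino effect, a known phenomenon for this policy \cite{Berg06}.

\begin{theorem}\label{th:plruapprox}
For every fixed integer $c\ge1$, computing a $2^{N^c}$-approximation of the number of PLRU misses is PSPACE-hard. This holds for single-path programs with two loops, not nested.
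\end{theorem}
\begin{proof}
Take the program of Theorem~\ref{th:plru}, and let $B$ be the length of its trace. Append $(\pput(0,a_{1,1})\,\pput(0,d))^{T'}$ with $T'=2^{N^c}B$. If $x_1=1$, this loop makes no miss, so an approximation is at most $T'$. Otherwise $a_{1,1}$ and $d$ evict each other, and the loop makes $2T'$ misses.
\end{proof}

\begin{theorem}\label{th:plrueth}
Under ETH, the hit problem for PLRU is not solvable in time $f(N)n^{o(N)}$ for any computable $f$, even for programs $uw^T$.
\end{theorem}
\begin{proof}
We look for a $k$-clique in a graph on $\{0,\dots,q-1\}$. Use $k$ registers $y_1,\dots,y_k$ and a constant number of Boolean ones. The truth value of $y_i=b$ is placed in a Boolean register $t$ by: $t:=1$; if $y_i\ne b$ then $t:=0$. With gates, we can therefore make any assignment of a constant conditional on a conjunction of two equalities.

The loop body first sets a flag. For all $i<j$ and all equal or nonadjacent vertices $b,b'$, it clears the flag if $y_i=b$ and $y_j=b'$. It then sets $x_1$ if the flag is still set.

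Next, it increments $(y_1,\dots,y_k)$ in base $q$. It sets a carry and treats each $y_i$ in turn. For $b=0,\dots,q-2$, if the carry is set and $y_i=b$, it assigns $y_i:=b+1$ and clears the carry. If the carry is still set after this, it assigns $y_i:=0$.

After $T=q^k$ iterations, $x_1=1$ if and only if there is a $k$-clique. Since $N=O(k)$ and $n=(kq)^{O(1)}$, the result follows from \cite{CHKX06}.
\end{proof}

\subsection{Extension to an arbitrary starting cache}
\begin{proposition}
The PLRU reductions can be made to work from every initial state.
\end{proposition}
\begin{proof}
In a full cache, consecutive misses that pass through a node alternate between its subtrees. So in a run of misses, the $t$-th and the $t'$-th go through the same node of depth $\delta$ if and only if $t\equiv t'\pmod{2^\delta}$. In particular, $N$ consecutive misses overwrite all lines.

Start with $(N+1)(2N+1)$ distinct blocks not used elsewhere. At most $N$ of them hit, so there are $2N$ consecutive misses. These fill the cache and then overwrite all its lines. The $N$ blocks that encode $(0,\dots,0)$ will therefore all miss.

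Load these blocks in the bit-reversed order of their intended leaves. By the first paragraph, this gives the intended arrangement up to exchanges of sibling subtrees. Such exchanges do not affect the behavior of a full cache.
\end{proof}

\section{Conclusion and future work}
The three policies shown hard in \cite{MT19} are hard for different reasons. The hardness of NMRU needs the branches of the program. On single-path code its misses can be counted exactly in polynomial time, even though the policy never forgets its initial state. FIFO and PLRU remain hard without branches, so no knowledge of feasible paths or loop bounds can remove the difficulty. For FIFO, the factor $N$ given by competitive analysis is the best that a polynomial-time analysis can guarantee over all associativities, unless $\mathrm P=\mathrm{PSPACE}$. For PLRU there is no comparable guarantee.

These are worst-case results for growing associativity, and the hard programs are artificial. On the positive side, the NMRU algorithm gives exact and composable summaries of procedures. We have not evaluated it experimentally.

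Several questions remain open. For FIFO, a logarithmic factor separates the exponents in Theorems \ref{th:fifoupper} and \ref{th:fifo}. We do not know how well the worst-case number of NMRU misses can be approximated in programs with branches. Finally, it would be useful to know which other policies, such as CLOCK or the RRIP family, reduce to comparators and which ones can compute.

\end{document}
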